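\documentclass[10pt,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\Exp}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\Prob}{\mathop{\mathbf{Prob}}\nolimits}
\newcommand{\Nb}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{DJAM converges: a short proof through mean errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DJAM is an asynchronous method by which networked agents learn personal models while talking to one neighbor at a time. Almeida and Xavier showed that it converges with probability one when the personal losses are strongly convex and have Lipschitz gradient. Their proof, like the classical proofs for asynchronous iterations, follows the largest error in the network along each sample path. That error can stall for arbitrarily many rounds, so it must first be bounded and then be driven to zero by a separate argument. We give a simpler proof by following the largest \emph{mean} error. This number shrinks by a fixed factor in every round; hence the errors have a finite expected sum, and they vanish with probability one. The proof is self-contained. It needs no stopping times, no preliminary bound on the iterates, and no argument that every link is used infinitely often. It also gives an explicit linear rate, which some instances attain, and it covers nonsmooth losses.
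\end{abstract}

%--------------------------------------%
\section{Learning personal models}\label{sec:problem}

A connected, undirected network links $n\geq 2$ agents. Agent~$i$ has a loss $f_i:\reals^p\to\reals$ and seeks a model $\theta_i$ that makes this loss small while staying near the models of its neighbors. The compromise is expressed by the problem
\begin{equation}\label{eq:problem}
\min_{\theta_1,\ldots,\theta_n}\quad
\frac12\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2+\sum_{i=1}^n f_i(\theta_i),
\end{equation}
whose weights $W_{ij}=W_{ji}\geq0$ vanish unless $i$ and $j$ are neighbors. We take each $f_i$ to be differentiable and strongly convex: there is an $m_i>0$ with
\begin{equation}\label{eq:strong}
(\nabla f_i(x)-\nabla f_i(y))^T(x-y)\geq m_i\|x-y\|^2
\end{equation}
for all $x,y$. Then \eqref{eq:problem} has a unique solution $\Theta^*=(\Theta_1^*,\ldots,\Theta_n^*)$.

Almeida and Xavier~\cite{djam} proposed to solve \eqref{eq:problem} with DJAM, a Jacobi-like method that activates one random edge per round. Their main result \cite[Theorem~1]{djam}, which also assumes Lipschitz gradients, is that DJAM converges to $\Theta^*$ with probability one. This note gives a simpler proof of that result.

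\vspace*{2ex}

\noindent\textbf{Closest related works.}
The proof in \cite{djam} has four parts.
\begin{enumerate}
\item A local inequality bounds the error of a newly computed model by the errors of its inputs.
\item As a consequence, the largest error in the network never grows.
\item With probability one, time splits into infinitely many finite epochs, delimited by stopping times, in each of which all edges are activated.
\item The largest error shrinks by a factor $\beta<1$ over each epoch, so its limit is zero.
\end{enumerate}
This is the pattern of the classical theory of asynchronous maximum-norm contractions \cite{chazan,bt,fs2000}, where the last part is often phrased as an induction over nested boxes. The shortest variant we know, which we regard as folklore, shows instead that the upper limit $L$ of the largest error obeys $L\leq\beta L$. It still has four parts: it needs part~2 to know that $L$ is finite, and it needs every edge to recur so that old values are overwritten.

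Vanhaesebrouck, Bellet, and Tommasi~\cite{vbt} introduced the iteration for quadratic losses. There the updates are affine, and a spectral radius estimate shows that the means of the iterates converge to $\Theta^*$. Their argument depends on linearity, and its conclusion does not by itself control individual runs.

\vspace*{2ex}

\noindent\textbf{Contributions.}
We average, as in \cite{vbt}, but we average the \emph{norms} of the errors, and only afterwards maximize over the network. The one-round estimate of part~2, which along a sample path gives only boundedness, then gives geometric decay. Parts~3 and~4 are no longer needed: convergence with probability one follows by summing a geometric series.

We keep the local inequality of part~1, which is due to~\cite{djam}. It is obtained there from a lemma on inverse gradient maps; we prove it directly, by subtracting two optimality conditions. The result is the whole of \cite[Theorem~1]{djam}, with an explicit rate added. The sample-path proofs do have one advantage: they extend to deterministic schedules, whereas our argument uses the random sampling that the theorem assumes.

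\vspace*{2ex}

\noindent\textbf{Other related work.}
Averaging over the block that is updated, and deducing almost sure convergence from summable means, are standard devices for randomized methods; we claim neither of them, nor the form of the resulting rate. Combettes and Pesquet~\cite{cp} use the analogue of our identity \eqref{eq:average} for squared errors, and get a rate of the same form for maps that contract a Hilbert norm. To follow that route for DJAM, one must first construct a weighted norm and verify that the whole update map contracts it. The largest mean error spares us this step. Frommer and Szyld~\cite{fs2023} analyze randomized relaxation for linear systems in weighted $\ell_1$ norms, and Lei \emph{et al.}~\cite{lei} propagate mean errors through contractive best-response maps in stochastic Nash games. Rates under communication delays are given in \cite{fj} for maximum-norm pseudo-contractions and in \cite{cm} for positive definite linear systems.

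%--------------------------------------%
\section{DJAM}\label{sec:algorithm}

Write $\Nb_j$ for the set of neighbors of agent $j$. For each $k\in\Nb_j$, agent $j$ stores a \emph{copy} $\Theta_j^k(t)$, the last model it received from $k$. The initial copies $\Theta_j^k(0)$ are arbitrary fixed vectors. From its copies, agent $j$ can compute its \emph{own model}
\begin{equation}\label{eq:model}
\Theta_j^j(t):=\arg\min_{\theta}\ \frac12\sum_{k\in\Nb_j}W_{jk}\|\theta-\Theta_j^k(t)\|^2+f_j(\theta),
\end{equation}
which is well defined by strong convexity.

In round $t=0,1,\ldots$, one edge is activated, and its two endpoints send each other their own models. Thus, for every $i$ and every $j\in\Nb_i$,
\begin{equation}\label{eq:iteration}
\Theta_i^j(t+1)=
\begin{cases}
\Theta_j^j(t) & \text{if $\{i,j\}$ is active at $t$,}\\
\Theta_i^j(t) & \text{otherwise.}
\end{cases}
\end{equation}
Substituting \eqref{eq:model} into \eqref{eq:iteration} gives exactly the iteration of \cite[Theorem~1]{djam}.

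%--------------------------------------%
\section{Proof of convergence for DJAM}\label{sec:proof}

The edges are sampled as in \cite{djam}: \textbf{(A1)} the active edges of different rounds are independent; and \textbf{(A2)} edge $\{i,j\}$ is active with the same probability $q_{ij}>0$ in every round. Let $w_j:=\sum_{k\in\Nb_j}W_{jk}$, and denote the errors of the copies and of the own models by
\[
e_i^j(t):=\|\Theta_i^j(t)-\Theta_j^*\|,\qquad j\in\Nb_i\cup\{i\}.
\]
Each $e_i^j(t)$ is a function of the edges drawn before round $t$. In particular, it takes finitely many values and has a finite mean.

We begin with the local inequality.

\begin{lemma}\label{lem:local}
For every agent $j$ and round $t$,
\[
(m_j+w_j)\,e_j^j(t)\leq\sum_{k\in\Nb_j}W_{jk}\,e_j^k(t).
\]
\end{lemma}

\begin{proof}
Drop $t$ from the notation. The optimality conditions for \eqref{eq:model}, and for \eqref{eq:problem} in the variable $\theta_j$, read
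\begin{align*}
\nabla f_j(\Theta_j^j)+w_j\Theta_j^j&=\textstyle\sum_{k\in\Nb_j}W_{jk}\Theta_j^k,\\
\nabla f_j(\Theta_j^*)+w_j\Theta_j^*&=\textstyle\sum_{k\in\Nb_j}W_{jk}\Theta_k^*.
\end{align*}
Subtract them and take the inner product with $\Theta_j^j-\Theta_j^*$. Using \eqref{eq:strong} on the left and the Cauchy--Schwarz inequality on the right, we get $(m_j+w_j)(e_j^j)^2\leq e_j^j\sum_{k\in\Nb_j}W_{jk}e_j^k$. Divide by $e_j^j$; if it is zero, the claim is trivial.
\end{proof}

The theorem is stated in terms of the constants
\[
\beta:=\max_j\frac{w_j}{m_j+w_j},\qquad r:=1-(1-\beta)\,q,
\]
where $q>0$ is the smallest of the edge probabilities $q_{ij}$. Both $\beta$ and $r$ lie in $[0,1)$.

\begin{theorem}[DJAM converges with probability one]\label{thm:main}
Assume \eqref{eq:strong}, \textbf{(A1)}, and \textbf{(A2)}. For every $i$ and every $j\in\Nb_i\cup\{i\}$, we have $\Theta_i^j(t)\to\Theta_j^*$ with probability one. Moreover,
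\begin{equation}\label{eq:rate}
\Exp e_i^j(t)\leq C\,r^t\qquad\text{for all }t\geq0,
\end{equation}
where $C$ is the largest error of an initial copy.
\end{theorem}

\begin{proof}
Let $U(t):=\max_{i,\,j\in\Nb_i}\Exp e_i^j(t)$ be the largest mean error of a copy, so that $U(0)=C$. Taking expectations in Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:own}
\Exp e_j^j(t)\leq\beta\,U(t).
\end{equation}
The edge drawn in round $t$ is independent of the errors at time $t$. So, by \eqref{eq:iteration} and \eqref{eq:own}, every copy satisfies
\begin{align}
\Exp e_i^j(t+1)&=(1-q_{ij})\Exp e_i^j(t)+q_{ij}\Exp e_j^j(t)\label{eq:average}\\
&\leq(1-q_{ij}+q_{ij}\beta)\,U(t)\leq r\,U(t).\nonumber
\end{align}
Hence $U(t)\leq Cr^t$, which together with \eqref{eq:own} proves \eqref{eq:rate}. By monotone convergence,
\[
\Exp\sum_{t=0}^\infty e_i^j(t)\leq\frac{C}{1-r}<\infty .
\]
With probability one the series is therefore finite, and its terms tend to zero.
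\end{proof}

This completes the proof of \cite[Theorem~1]{djam}. The remaining comments are not needed for it.

\vspace*{2ex}

\noindent\textbf{Why we average first.}
If the largest error of a copy is attained on two different edges, then no single round can reduce it, whichever edge is drawn. Even the mean of the largest error thus fails to contract in every round. Each individual copy, however, has a chance of at least $q$ of being refreshed in every round, and the largest of the means registers this at once. Averaging first is possible because the bound in Lemma~\ref{lem:local} is linear in the errors, although the iteration is nonlinear.

\vspace*{2ex}

\noindent\textbf{Convergence in expectation and boundedness.}
In \cite{djam}, convergence in expectation is deduced from boundedness and dominated convergence. Here it is contained in \eqref{eq:rate}, since $\|\Exp\Theta_i^j(t)-\Theta_j^*\|\leq\Exp e_i^j(t)$. Boundedness is also available: Lemma~\ref{lem:local} gives $e_j^j(t)\leq\max_{k\in\Nb_j}e_j^k(t)$, so by \eqref{eq:iteration} and induction no error ever exceeds $C$.

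\vspace*{2ex}

\noindent\textbf{The worst case.}
Keep the weights and the edge draws, but take $p=1$, losses $\frac12m_j\theta^2$, and all initial copies equal to $1$. Call the errors of this instance $\hat e_i^j(t)$. Its solution is zero and its iterates are nonnegative, so Lemma~\ref{lem:local} holds for it with equality. This has two consequences.

First, if the edges are equally likely and $w_j/(m_j+w_j)=\beta$ for all $j$, then \eqref{eq:average} and induction give $\Exp\hat e_i^j(t)=r^t$ for every copy. The bound \eqref{eq:rate} is thus attained.

Second, Lemma~\ref{lem:local}, \eqref{eq:iteration}, and induction give $e_i^j(t)\leq C\hat e_i^j(t)$ along every sequence of edges. So the event that all $\hat e_i^j(t)$ tend to zero, which has probability one by Theorem~\ref{thm:main}, ensures convergence from all initial copies at once. In particular, convergence with probability one also holds for any random initialization.

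\vspace*{2ex}

\noindent\textbf{Nonsmooth losses.}
Suppose only that each $f_j-\frac12m_j\|\cdot\|^2$ is convex, with $m_j>0$. Both $\Theta_j^j(t)$ and $\Theta_j^*$ minimize the sum of $f_j$ and a convex quadratic, so the two optimality conditions in Lemma~\ref{lem:local} hold with suitable subgradients in place of gradients. Subgradients satisfy \eqref{eq:strong} as well. The lemma and the theorem therefore remain true, with the same proofs.

%--------------------------------------%
\section{Field estimation example}\label{sec:example}

\noindent\textbf{Setup.}
In the example of \cite{djam}, which is based on \cite{eksin}, agent $i$ estimates the local value $\theta_i\in\reals$ of a field from a noisy reading $y_i$. The estimate solves \eqref{eq:problem} with weights $W_{ij}=\sigma_{ij}\geq0$ and losses
\[
f_i(\theta_i)=\phi(y_i-\theta_i)+\tfrac12\sigma_{ii}\theta_i^2,\qquad\sigma_{ii}>0.
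\]
The coefficients $\sigma_{ij}$ come from a Gaussian prior, and $\phi$ is a Huber penalty. Since $\phi$ is convex, \eqref{eq:strong} holds with $m_i=\sigma_{ii}$.

\vspace*{2ex}

\noindent\textbf{Results: a bound on the number of rounds.}
Let the network have $N$ edges, drawn uniformly, and set $\kappa:=1+\max_i w_i/\sigma_{ii}$. Then $1-\beta=1/\kappa$ and $r=1-1/(N\kappa)$. For $\varepsilon,\delta\in(0,1)$, Markov's inequality, \eqref{eq:rate}, and a union bound give
\[
\Prob\Bigl(\max_i e_i^i(t)>\varepsilon C\Bigr)\leq\frac{n}{\varepsilon}\exp\Bigl(-\frac{t}{N\kappa}\Bigr).
\]
At any round
\[
t\geq N\kappa\,\log\frac{n}{\varepsilon\delta},
\]
all agents are therefore within $\varepsilon C$ of their optimal estimates, with probability at least $1-\delta$. This number of rounds does not depend on $\phi$. It is valid for every convex penalty, including the nonsmooth choice $\phi(u)=|u|$.

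\end{document}
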